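# The Additive Label Cost of Distribution-Free Class-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-conditional prediction sets protect each class separately, but they are expensive to calibrate after distribution shift. Separate calibration of $K$ classes needs order $K/\varepsilon^2$ target labels to bring their coverages within $\varepsilon$ of the nominal level on average. Reusing source thresholds or pooling classes is cheaper, but loses the guarantee when the assumed structure is wrong. We determine what the guarantee itself costs. Under any shift model, any calibration method can be given finite-sample class-conditional coverage for every target law with $2K/\varepsilon$ extra labels in expectation, losing only a constant factor in accuracy. This order is necessary at every law with overlapping classes, even for adaptive acquisition. The saving requires random label counts: fixed counts need $\Omega(K/(\varepsilon^2\log(1/\varepsilon)))$ labels even when the source thresholds are correct. For classwise audits of a correctly guessed law, the optimal cost is asymptotically $0.2036\ldots(1-\alpha)K/\varepsilon$, where $\alpha$ is the miscoverage level. Competing with a family of $e^d$ rules, $d\le K$, costs $\Theta(d/\varepsilon^2+K/\varepsilon)$ labels, both for coverage accuracy and for expected set size per class.

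## 1 Introduction

A prediction set is class-conditionally valid if it contains the true label with probability at least $1-\alpha$ within every class. Mondrian conformal prediction provides this guarantee by calibrating one threshold per class (Vovk et al., 2005). After an unrestricted shift, its calibration labels must come from the target.

Han et al. (2026) quantified this burden. They showed that source labels and unlabeled target inputs do not identify the classwise thresholds. With fixed class counts, recovering all thresholds to tolerance $\varepsilon$ takes $\Theta(K\varepsilon^{-2}\log K)$ labels. Their lower bounds leave adaptive acquisition and expected set size open.

Their hard instances shift the classes in many independent ways. A deployment may be much simpler. The source thresholds may still be correct, or one shared correction may repair most of them. A practitioner who suspects such structure can exploit it and lose the guarantee, or calibrate each class from scratch.

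**Central question.** How many labels must be added to a method that exploits a shift model so that every class stays covered when the model is false?

One might expect order $K/\varepsilon^2$, because testing a coverage probability to accuracy $\varepsilon$ is as costly as estimating it. The conformal guarantee does not require a reliable test. A coverage deficit $\Delta$ is repaired if it is detected with probability of order $\Delta$. Spending $\Delta^{-2}$ labels with that probability costs $\Delta^{-1}$ on average. We show that this accounting gives the correct complexity.

Our contributions are:

- For every shift model, distribution-free validity adds at most $2K/\varepsilon$ expected labels to the cost of estimation. The order is optimal, and we find the optimal constant for classwise audits of a correct guess.
- With fixed counts, a correct model saves at most a logarithmic factor over Mondrian calibration.
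- One audit with a hard label budget competes with any finite family of threshold rules and recalibrates the classes that the family misses. Its coverage error is never more than a constant times that of Mondrian calibration.
- We give matching minimax bounds for expected set size. The lower bounds allow arbitrary prediction sets and adaptive acquisition.

## 2 Related work

**Sharing information across classes.** Clustered conformal prediction pools similar classes and guarantees coverage for each cluster (Ding et al., 2023). Later methods guarantee macro-coverage (Bhattacharyya et al., 2026) or predict classwise thresholds while retaining marginal coverage (Octadion et al., 2026). Our audits share information and keep the guarantee for each class.

**Efficiency under exact validity.** Prior information can enter a conformal method through its score (Hoff, 2023). At a fixed sample size, conformal methods are universal and optimal among methods valid under exchangeability (Tibshirani et al., 2026). Our audits fall outside that result because they use independent draws and random sample sizes. Aldirawi and Guo (2026) give a groupwise size oracle inequality over a finite library, against comparators that are feasible with a Hoeffding margin. Our comparators need no margin. Gui et al. (2026) separate the costs of learning and of enforcing coverage in a different, online problem.

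**Origins of the tools.** Algorithm 1 is an approximate Bernoulli factory (Keane and O'Brien, 1994). Random-walk factories and their $1/\varepsilon$ cost are known for linear functions (Nacu and Peres, 2005; Huber, 2016), and Lemma 7 is a ballot-type estimate (Takács, 1967). Our spot checks follow Levin's work-investment principle (Goldreich, 2014) and randomized truncation (Rhee and Glynn, 2015). Our screening step resembles distilled sensing (Haupt et al., 2011). The lower bounds use constrained-risk arguments in the spirit of Brown and Low (1996), together with Assouad's method (Tsybakov, 2009). Our contribution is the resulting label complexity of prediction sets.

**Related-work matrix.** The accuracy criterion of Han et al. is the largest threshold error. The other rates concern mean coverage error.

| Work | Guarantee | Class counts | Labels for accuracy $\varepsilon$ |
|---|---|---|---|
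| Mondrian calibration | Every class | Fixed | $\Theta(K/\varepsilon^2)$ for every law |
| Ding et al. (2023) | Every cluster | I.i.d. sample | Studied empirically |
| Han et al. (2026) | All classes, with high probability | Fixed, or a stream | $\Theta(K\varepsilon^{-2}\log K)$ |
| This work | Every class | Random or adaptive | Estimation cost $+\ \Theta(K/\varepsilon)$ |

## 3 Problem and information model

Fix $\alpha\in(0,1/2)$ and $K\ge2$. Implicit constants depend only on $\alpha$ and on any subscripts shown. The source law and the target feature law $Q$ on $\mathcal X$ are known. A target law $P$ is specified by $\eta_c(x)=P(Y=c\mid X=x)$, with every class probability $\pi_c$ positive. Write $P_c$ for the law of $X$ given $Y=c$.

A rule $h=(A_1,\ldots,A_K)$ predicts $\{c:x\in A_c\}$. Its classwise miscoverage and expected size are
$$p_c(h)=P_c(X\notin A_c),\qquad \operatorname{size}(h)=\sum_c Q(A_c).$$
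Given a score $s$, a threshold rule has $A_c=\{x:s(x,c)\le q_c\}$, where $q_c$ may be infinite.

**Audits.** One label buys a *stratified draw* from a chosen $P_c$, a *stream draw* from $P$, or a *point query*, which draws a label at a chosen input. An audit may randomize and choose queries adaptively. It stops almost surely under every law and returns a rule $\hat h=(\hat A_c)$. Our algorithms need only stratified draws.

An audit is *fixed* if its list of queries is deterministic. It is *classwise* if each $\hat A_c$ comes from a separate procedure that uses only draws from $P_c$.

**Validity and usefulness.** An audit is *valid* if
$$\mathbb E\,p_c(\hat h)\le\alpha\qquad\text{for every class and every target law with marginal }Q.$$
This is the usual conformal guarantee, averaged over the audit.

We use two measures of usefulness. The first is the coverage gap of Ding et al. (2023),
$$\operatorname{Gap}_P=\frac1K\sum_c\mathbb E\,|p_c(\hat h)-\alpha|.$$
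Whenever the gap is used, outputs are threshold rules and the score has a continuous law under each $P_c$. Validity is still required at all other laws.

The second is $\mathbb E\operatorname{size}(\hat h)-\operatorname{OPT}(P)$. Here $\operatorname{OPT}(P)$ is the least expected size of a randomized rule that covers every class at level $1-\alpha$ under $P$.

**Three label complexities.** A shift model $\mathcal M$ is any nonempty set of target laws with continuous class-score laws. Let $N_{\rm est}(\mathcal M,\varepsilon)$ be the infimum of $N$ such that some audit has gap at most $\varepsilon$ and uses at most $N$ expected labels under every $P\in\mathcal M$. Define $N_{\rm val}$ by also requiring validity, including outside $\mathcal M$. Define $N_{\rm fix}$ by requiring a valid fixed audit.

The baseline is standard (Vovk, 2012).

**Proposition 1 (Mondrian calibration).** *With $m\ge1/\alpha$ draws per class, the order statistic of rank $k=\lceil(m+1)(1-\alpha)\rceil$ gives a valid threshold. For continuous scores its coverage has law $\operatorname{Beta}(k,m+1-k)$, so the gap is $\Theta(m^{-1/2})$ for every such target law.*

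## 4 What a valid audit must pay

Call class $c$ *$\omega$-overlapping* if $\int(1-\eta_c)\,dP_c\ge\omega>0$. Thus a second label for a class-$c$ input differs from $c$ with probability at least $\omega$. Call $P$ $\omega$-overlapping if at least half of its classes are.

**Proposition 2 (Cost of validity at a given law).** *Fix $P$ and a set $J$ of at least $K/2$ classes that are $\omega$-overlapping. For $c\in J$, fix a set $A_c^\star$ with $P_c(A_c^\star)=1-\alpha$, and put $D_c=P_c(\hat A_c\triangle A_c^\star)$. Every valid audit using at most $Km$ expected labels under $P$, with $m\ge1$, satisfies*
$$\sum_{c\in J}\mathbb E\big[\alpha-p_c(\hat h)+2D_c^2\big]\ge\frac{\alpha^4\omega^2K}{112\,m}.\tag{1}$$
*If the audit is fixed, then also*
$$\sum_{c\in J}\mathbb E D_c\gtrsim_\omega\frac{K}{\sqrt{m\log(em)}}.\tag{2}$$

**Proof idea.** For each class, we tilt the label probabilities by $\theta$ while keeping $Q$ unchanged. The set $A_c^\star$ then undercovers by order $\theta$, so a valid audit must respond. Each label carries only $O(\theta^2)$ information about all $K$ tilts combined. Taking $\theta\asymp1/m$ gives (1). Fixed queries also bound high moments of the likelihood ratio, which permits a much larger tilt and gives (2).

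**Scope of the result.** Both bounds hold at the given law, so the audit may be designed with full knowledge of $P$. Its only burden is to remain valid elsewhere.

## 5 Target auditing and label complexity

The following procedure checks a candidate set for one class.

> **Algorithm 1: Balance audit**
>
> **Input:** class $c$, candidate $A\subseteq\mathcal X$, barrier $B>1$.
>
> 1. Draw a balance $W$ uniformly from $(0,1]$.
> 2. While $\alpha<W\le B$, draw a fresh $X\sim P_c$ and set $W\leftarrow W-\alpha+\mathbf 1\{X\notin A\}$.
> 3. Return $A$ if $W\le\alpha$. Return $\mathcal X$ if $W>B$ or the run is interrupted.

Let $\ell=1.2564\ldots$ be the positive solution of $e^\ell=1+2\ell$, and put
$$\kappa=\frac{(1-e^{-\ell})^2}{2\ell}=0.2036\ldots.$$

> **Theorem 3 (Label cost of distribution-free validity).** Let $\mathcal M$ be any shift model and let $0<\varepsilon\le\alpha$.
>
> **(a)** Applying Algorithm 1 to each class of any previously computed rule gives a valid audit, however the runs are interrupted.
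>
> **(b)** $N_{\rm val}(\mathcal M,\varepsilon)\le N_{\rm est}(\mathcal M,\varepsilon/3)+2K/\varepsilon$.
>
> **(c)** If $\mathcal M$ contains an $\omega$-overlapping law and $\varepsilon\le\varepsilon_0(\alpha,\omega)$, then
> $$N_{\rm val}(\mathcal M,\varepsilon)\gtrsim_\omega N_{\rm est}(\mathcal M,\varepsilon)+K/\varepsilon.$$
>
> **(d)** Under the same conditions, $N_{\rm fix}(\mathcal M,\varepsilon)\gtrsim_\omega K/(\varepsilon^2\log(1/\varepsilon))$.
>
> **(e)** If $\mathcal M=\{P\}$ and only classwise audits are allowed, then, uniformly in $K$ and $P$,
> $$N_{\rm val}(\mathcal M,\varepsilon)=\{\kappa(1-\alpha)+o(1)\}\,K/\varepsilon\qquad(\varepsilon\to0).$$

Theorem 3 reduces valid calibration to estimation. The next theorem supplies the estimation step under a hard budget. Its family of rules may be built from the source law and unlabeled target inputs.

> **Theorem 4 (Sharing information across classes).** Let $\mathcal H$ be a finite family of rules, let $d\ge\max\{1,\log|\mathcal H|\}$, and let $N\ge K$.
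>
> **(a)** If $\mathcal H$ consists of threshold rules, one valid audit uses at most $N$ labels and satisfies, for every $P$ with continuous class-score laws,
> $$\operatorname{Gap}_P\lesssim\min_{h\in\mathcal H}\frac1K\sum_c\min\Big\{|p_c(h)-\alpha|,\sqrt{K/N}\Big\}+\sqrt{\frac dN}+\frac KN.$$
> It also satisfies $\mathbb E|p_c(\hat h)-\alpha|\lesssim\sqrt{K/N}$ for each class.
>
> **(b)** For arbitrary $\mathcal H$, one valid audit uses at most $N$ labels and satisfies, for every $P$,
> $$\mathbb E\operatorname{size}(\hat h)\le\min_{h\in\mathcal H}\Big\{\operatorname{size}(h)+\frac{16}\alpha\sum_c(p_c(h)-\alpha)_+\Big\}+K\cdot O\Big(\sqrt{\frac dN}+\frac KN\Big).$$
> Its class counts are drawn before any label is seen.
>
> **(c)** For every $K,d,N$ as above, there are $Q,s,\mathcal H$ such that each valid audit with expected budget $N$ has gap $\gtrsim\sqrt{\min(d,K)/N}+K/N$ on some law whose oracle thresholds lie in $\mathcal H$. There are also $Q,\mathcal H$ such that each such audit has excess size $\gtrsim K\min\{1,\sqrt{d/N}+K/N\}$ on some law for which $\mathcal H$ contains an optimal rule.

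**Why the bounds match.** The term $\sqrt{d/N}$ pays for choosing a rule, and all classes share this cost. The term $K/N$ pays for validity, which each class must establish separately. The audit tests a class at a uniformly random resolution $U$, using about $U^{-2}$ labels. Deficits of size $\Delta$ are then found with probability of order $\Delta$, and the average cost down to resolution $\varepsilon$ is of order $1/\varepsilon$. Proposition 2 shows that no acquisition rule improves this order.

**Corollary 5 (Expected set size at a given law).** *In Proposition 2, let $\rho_c=\pi_c/\eta_c$. Suppose each $c\in J$ has a cutoff $\lambda_c\ge\lambda>0$ with*
$$P_c(\rho_c\le\lambda_c)=1-\alpha,\qquad P_c(|\rho_c/\lambda_c-1|\le t)\le Lt\quad\text{for all }t>0.$$
*Then $\mathbb E\operatorname{size}(\hat h)-\operatorname{OPT}(P)\gtrsim_{\omega,L}\lambda K/m$. If also $|\rho_c/\lambda_c-1|\ge1/L$ almost surely, every valid fixed audit has excess size $\gtrsim_{\omega,L}\lambda K/\sqrt{m\log(em)}$.*

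**Corollary 6 (Unstratified streams).** *Let $\pi_{\min}=\min_c\pi_c$ and $0<\varepsilon\le\alpha$. Any threshold rule with gap $G$ can be made valid, with gap at most $9G+2\varepsilon$, using $O((\varepsilon^{-1}+\log K)/\pi_{\min})$ expected stream draws. The class probabilities need not be known.*

## 6 Worked comparisons

The following budgets suffice for a valid audit with gap $\varepsilon$. They are consequences of the theorems; we report no experiments.

| Actual shift | Order of labels |
|---|---|
| None, or pure label shift | $K/\varepsilon$ in expectation |
| One of $e^d$ known threshold corrections | $d/\varepsilon^2+K/\varepsilon$ |
| Arbitrary in $k$ unknown classes | $(1+k^2/K)/\varepsilon^2+K/\varepsilon$ |
| Arbitrary in every class | $K/\varepsilon^2$ |

Mondrian calibration needs order $K/\varepsilon^2$ in every row.

Algorithm 1 also has small constants. Let $\alpha=0.1$ and suppose the candidate covers exactly 90%. By Lemma 7, $B=10$ uses at most 100 expected labels per class and gives gap at most $0.005$. By the normal approximation, Mondrian calibration has gap about $0.024$ with 100 labels and needs about 2,300 to reach $0.005$. A candidate with 93% coverage is checked with at most $15.5$ expected labels, for every $B$.

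## 7 Discussion and limitations

Our guarantee averages over the label counts as well as the labels. It need not hold conditionally on the counts, and Theorem 3(d) shows that fixing them removes almost all of the saving. It is also different from the simultaneous high-probability guarantee of Han et al., so our rates do not contradict theirs.

The general lower bounds require overlap between classes. The exact constant concerns classwise audits of a single law. The constants in Theorem 4 are not optimized, and its selection step enumerates $\mathcal H$. For streams, we do not determine the optimal dependence on unequal class probabilities. Algorithm 1 may include a class in every prediction set; Appendix A.2 shows how to use a smaller fallback.

## 8 Conclusion

The label cost of valid class-conditional calibration has two parts. Estimation can cost order $\varepsilon^{-2}$, but source information and shared structure can reduce it. The distribution-free guarantee costs order $\varepsilon^{-1}$ per class. Random label counts allow an audit to pay these two costs separately.

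## AI Disclosure

An AI system developed the results and wrote this paper.

## Appendix A. Proofs and extensions

### A.1 Proof of Proposition 2

*Construction.* For $c\in J$, put
$$u_c(x)=\mathbf 1\{x\notin A_c^\star\}-\alpha,\qquad \psi_c(x,y)=u_c(x)\big(\mathbf 1\{y=c\}-\eta_c(x)\big).$$
Then $|\psi_c|\le1$, $\sum_{c\in J}\psi_c^2\le2$, and $\sum_y\eta_y(x)\psi_c(x,y)=0$. For $0<\theta\le1/2$, the probabilities $\eta_y(x)\{1+\theta\psi_c(x,y)\}$ therefore define a target law with marginal $Q$. A prime denotes this alternative, with $c$ understood.

Let $Z_c=\alpha-p_c(\hat h)$. Both $Z_c$ and $D_c$ are computed from the original $P_c$, so $|Z_c|\le D_c\le1$. With $v=\alpha^2\omega$, and using $u_c^2\ge\alpha^2$,
$$\int(\mathbf 1\{x\notin\hat A_c\}-\alpha)\{1+\theta\psi_c(x,c)\}\,dP_c
\ge-Z_c+\theta\!\int(1-\eta_c)u_c^2\,dP_c-\theta D_c
\ge-Z_c+\theta v-\theta D_c.$$
Validity under the alternative makes the $\mathbb E'$-expectation of the left side nonpositive. Hence
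$$\theta v\le\mathbb E'Z_c+\theta\,\mathbb E'D_c.\tag{3}$$

*Information bound.* Let $\nu$ be the law of the pair returned by any one query under $P$, and write $\nu g=\int g\,d\nu$. Then
$$\frac{d\nu'}{d\nu}=\frac{1+\theta\psi_c}{1+\theta\,\nu\psi_c}.$$
The inequalities $z-z^2\le\log(1+z)\le z$, valid for $z\ge-1/2$, give $\operatorname{KL}(\nu\|\nu')\le\theta^2\nu(\psi_c^2)$.

Let $\mathbb P,\mathbb P'$ be the laws of the full transcript, including internal randomness, and put $H_c^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This is at most $\operatorname{KL}(\mathbb P\|\mathbb P')$. The chain rule for the stopped transcript gives
$$\sum_{c\in J}H_c^2\le2\theta^2Km.$$

*Adaptive audits.* Put $a_c=(\mathbb ED_c^2)^{1/2}$. The triangle inequality gives $(\mathbb E'D_c^2)^{1/2}\le a_c+H_c$. Factoring the difference of densities and applying Cauchy–Schwarz gives
$$\mathbb E'Z_c-\mathbb EZ_c\le H_c(2a_c+H_c)\le a_c^2+2H_c^2.$$
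Also $\theta\,\mathbb E'D_c\le\theta(a_c+H_c)\le\theta^2/2+a_c^2+H_c^2$. Summing (3) over $J$ yields
$$\frac{\theta vK}2\le\sum_{c\in J}\mathbb E[Z_c+2D_c^2]+7\theta^2Km.$$
The choice $\theta=v/(28m)$ proves (1).

*Fixed audits.* Let $\nu_i$ be the query laws and put $I_c=\sum_i\nu_i(\psi_c^2)$. Since $\sum_{c\in J}I_c\le2Km$, at least $K/4$ classes in $J$ have $I_c\le8m$. Fix one of them.

Take $r=2+\log m$ and $\theta=1/(2\sqrt{mr})$, so $r\theta\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log\nu_i\big[(1+\theta\psi_c)^r\big]-r\log(1+\theta\nu_i\psi_c)\le2r^2\theta^2\nu_i(\psi_c^2).$$
By independence, the likelihood ratio $\Lambda=d\mathbb P'/d\mathbb P$ satisfies $\mathbb E\Lambda^r\le e^{4r}$. Inequality (3) and Hölder's inequality now give
$$\theta v\le2\,\mathbb E[\Lambda D_c]\le2e^4(\mathbb ED_c)^{1-1/r}.$$
Thus $\mathbb ED_c\ge z^{1+1/(r-1)}$ for $z=\theta v/(2e^4)$. Since $\log(1/z)\lesssim_\omega r-1$, this is $\gtrsim_\omega\theta$. Summing over these classes proves (2). $\square$

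### A.2 Proof of Theorem 3

**Lemma 7 (Balance audit).** *Run Algorithm 1 without interruption, at any level $\alpha\in(0,1)$. Let $p=P_c(X\notin A)$, let $T$ be the number of draws, and let $f$ be the probability of ending above $B$. Then*
$$(1-\alpha/p)_+\le f\le(1-\alpha/p)_++\frac1{2B},\qquad \mathbb ET\le\min\Big\{\frac Bp,\frac{B+1/2}\alpha\Big\}.$$
*If $p<\alpha$, then $\mathbb ET\le(1-p)/\{2(\alpha-p)\}$. The final balance has density at most $1/p$.*

*Proof.* If $p=0$, then $f=0$ and $T\le W_0/\alpha$, which gives all claims. Assume $p>0$.

Let $g_n$ be the density of the measure $\sum_{j=0}^n\mathbb P(W_j\in\cdot\,,\,T\ge j)$. A step is taken only from above $\alpha$. Hence the balance stays positive, and every miss lands above $1$. For $w>0$,
$$g_{n+1}(w)\le\mathbf 1\{w\le1\}+(1-p)g_n(w+\alpha)+p\,g_n(w+\alpha-1)\mathbf 1\{w>1\}.$$
Starting from $g_0=\mathbf 1_{(0,1]}$, induction gives $g_n\le1/p$. The increasing limit $g$ has the same bound.

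It follows that $\mathbb ET=\int_\alpha^Bg\le B/p$ and that $W_T$ has density at most $1/p$ on $(0,\infty)$. The density bound gives $1-f\le\alpha/p$ and $\mathbb EW_T\ge p/2$. Wald's identity states that
$$\mathbb EW_T=\tfrac12+(p-\alpha)\mathbb ET.$$
Combining it with $Bf\le\mathbb EW_T$ and $\mathbb ET\le B/p$ gives the upper bound on $f$. Combining it with $\mathbb EW_T\ge p/2$ gives $(\alpha-p)\mathbb ET\le(1-p)/2$. Adding $p\,\mathbb ET\le B$ gives $\alpha\,\mathbb ET\le B+1/2$. $\square$

#### (a) Validity

Condition on the candidate. The expected miscoverage is $p(1-f)\le\alpha$. On the same sequence of draws, an interruption can only enlarge the returned set. $\square$

#### (b) Sufficiency

Run an audit with gap at most $\varepsilon/3$ on $\mathcal M$. Then apply Algorithm 1 with $B=3\alpha/(2\varepsilon)$. Given the candidate, the expected coverage error of a class is at most
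$$|p-\alpha|+\alpha f\le2|p-\alpha|+\varepsilon/3.$$
The final gap is therefore at most $\varepsilon$. Each class uses at most $3/(2\varepsilon)+1/(2\alpha)\le2/\varepsilon$ extra labels in expectation. $\square$

#### (c), (d) Necessity

Clearly $N_{\rm val}\ge N_{\rm est}$. Apply Proposition 2 to the overlapping law, with its oracle threshold sets and $m=\max\{1,N/K\}$. Threshold sets are nested, so $D_c=|p_c(\hat h)-\alpha|$.

By (1), the gap is at least $\alpha^4\omega^2/(336m)$. By (2), a fixed audit has gap $\gtrsim_\omega(m\log(em))^{-1/2}$. Inverting these bounds for small $\varepsilon$ proves both claims. $\square$

#### (e) The optimal constant

Write $\sigma^2=\alpha(1-\alpha)$ and $\xi=1-e^{-\ell}=0.7153\ldots$. Then $\kappa=\xi^2/(2\ell)$ and $2\ell(1-\xi)=\xi$. No error term below depends on $K$ or $P$.

*Lower bound.* Fix a class that uses at most $n$ expected draws, with $n$ large. Let $u=\mathbf 1\{x\notin A_c^\star\}-\alpha$ for its oracle threshold set. Put $t=\xi/\alpha$ and $\theta=t/n$.

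Set $\eta_c'=\eta_c(1+\theta u)/2$ and divide the remaining label probability evenly among the other classes. This preserves $Q$ and gives $dP_c'=(1+\theta u)\,dP_c$. The class-$c$ transcript has
$$\operatorname{KL}(\mathbb P\|\mathbb P')\le n\{\theta^2\sigma^2/2+O(\theta^3)\}.$$

Let $z=p_c(\hat h)-\alpha$. The corresponding error under $P_c'$ is $z'=z+\theta\sigma^2+O(\theta|z|)$. The variable $1+tz'$ is at least $1-\xi>0$, and validity gives $\mathbb E'(1+tz')\le1$. Jensen's inequality therefore gives
$$\mathbb E\log(1+tz')\le\operatorname{KL}(\mathbb P\|\mathbb P').$$
By concavity, $\log(1+tz)\ge-\ell|z|/\alpha$ for $z\ge-\alpha$. A Taylor expansion then yields
$$\log(1+tz')\ge-\ell|z|/\alpha+t\theta\sigma^2-O(\theta|z|+\theta^2).$$
Combining the last three displays,
$$\mathbb E|z|\ge(1-o(1))\frac{\alpha t^2\sigma^2}{2\ell n}=(1-o(1))\frac{\kappa(1-\alpha)}n.$$

Thus, for each $\zeta>0$, there is $n_0$ such that a class with $m_c$ expected draws has error at least $(1-\zeta)\kappa(1-\alpha)/(m_c+n_0)$. Averaging over classes and using convexity proves the lower bound.

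*Construction for the upper bound.* Fix a small $\zeta>0$ and put $k=2\xi(1+\zeta)\in(1.43,2)$. For small $\delta>0$, set
$$\beta=\alpha+\delta,\qquad B=\ell\sigma^2/(2\delta).$$
Take the oracle threshold set for $P$ as the candidate. Run Algorithm 1 at level $\beta$, and with probability $k-1$ run an independent copy. Keep the candidate only if every run keeps it. Otherwise return $\mathcal X$.

*Rejection probability.* Suppose the true miscoverage is $p=\beta+y\delta$ with $y\in[-1,3]$. All estimates are uniform in $y$ as $\delta\to0$.

For $y\ne0$, the equation $pe^{-\lambda(1-\beta)}+(1-p)e^{\lambda\beta}=1$ has a nonzero root $\lambda=(1+o(1))2y\delta/\sigma^2$. Put $\varphi(w)=(1-e^{-\lambda w})/\lambda$, or $\varphi(w)=w$ when $y=0$. The stopped process $\varphi(W_j)$ is a bounded martingale with mean $1/2+o(1)$.

By Lemma 7, $f=O(\delta)$. On $(0,\beta]$, the law of $W_T$ has mass $1-O(\delta)$ and density at most $1/p$, where $\beta/p\to1$. That interval therefore contributes $\alpha/2+o(1)$ to $\mathbb E\varphi(W_T)$. On rejection, $W_T\in(B,B+1]$. Optional stopping gives
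$$f=(1+o(1))\frac{1-\alpha}{2\varphi(B)}=(1+o(1))\frac\delta\alpha\,G(y),\qquad G(y)=\frac y{1-e^{-\ell y}},\tag{4}$$
with $G(0)=1/\ell$.

*Validity.* The function $G(y)=y/2+(y/2)\coth(\ell y/2)$ is positive and convex. It satisfies $2\xi G(1)=2$ and $2\xi G'(1)=1$. Hence $2\xi G(y)\ge1+y$.

The combined rejection probability is $1-(1-f)\{1-(k-1)f\}$. For $y\in[-1,3]$ it equals $(1+o(1))kf$. For small $\delta$, (4) makes it at least
$$(1+y)\delta/\alpha=(p-\alpha)/\alpha\ge1-\alpha/p.$$
For $p>\beta+3\delta$, Lemma 7 gives $1-f\le\beta/p$ and
$$(k-1)f\ge\frac{1.29\,\delta}{\beta+3\delta}\ge\frac\delta\beta.$$
The candidate is then kept with probability at most $(\beta/p)(1-\delta/\beta)=\alpha/p$. The case $p\le\alpha$ needs no repair. The audit is therefore valid for all sufficiently small $\delta$.

*Cost under $P$.* Here $y=-1$, and (4) gives $f\sim\delta/(2\ell\alpha)$. Wald's identity gives
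$$\delta\,\mathbb ET=\tfrac12-\tfrac\alpha2-Bf+o(1)=\tfrac{1-\alpha}4+o(1).$$
Each class uses $(1+o(1))k(1-\alpha)/(4\delta)$ expected labels and has error $(1+o(1))k\delta/(2\ell)$. Their product tends to $(1+\zeta)^2\kappa(1-\alpha)$. Choose $\delta$ to give error at most $\varepsilon$ and asymptotic to it, and then let $\zeta\to0$. $\square$

**Remark (A smaller fallback).** Let $R$ be an independently calibrated set with expected miscoverage at most $\alpha/2$. Run Algorithm 1 twice, and return $R$ unless both runs keep $A$. For $t=\alpha/p<1$, the candidate is kept with probability at most $t^2$. The miscoverage is then at most $\alpha\{t+(1-t^2)/2\}\le\alpha$. The expected size for this class is at most $Q(A)+2f\,\mathbb EQ(R)$.

### A.3 Proof of Theorem 4

Fix $0<\gamma\le\tau\le1$. A *spot check* with range $\tau$ and floor $\gamma$ draws $U$ uniformly from $(0,\tau]$. If $U\le\gamma$, it raises an alarm without using labels. Otherwise it takes
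$$n(U)=\lceil64\,U^{-2}\log(eU/\gamma)\rceil$$
draws from the class and computes the candidate's empirical miscoverage $\hat p$.

The one-sided check raises an alarm if $\hat p-\alpha\ge U/4$. The two-sided check does so if $|\hat p-\alpha|\ge U/4$. Write $\Delta=(p-\alpha)_+$ or $\Delta=|p-\alpha|$, respectively.

**Lemma 8 (Spot checks).** *The alarm probability $f$ satisfies*
$$\tfrac12\min(\Delta,\tau)\le\tau f\le8\min(\Delta,\tau)+2\gamma.\tag{5}$$
*For the one-sided check with $\tau=\alpha$, also $f\ge(1-\alpha/p)_+$. One check uses at most $130/(\tau\gamma)$ expected labels. If $M$ checks take one value of $U$ from each of $M$ equal subintervals of $(0,\tau]$, they always use at most $130\{\gamma^{-2}+M/(\tau\gamma)\}$ labels.*

*Proof.* If $U\le2\Delta$, Hoeffding's inequality bounds the probability of no alarm by $e^{-32\Delta^2/U^2}\le1/2$. Thus $\tau f\ge\min(\Delta,\tau/2)$. This proves the lower bound in (5), and also the second claim when $\Delta\le\alpha/2$. If $\tau=\alpha$ and $\Delta>\alpha/2$, then
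$$1-f\le e^{-32\Delta^2/\alpha^2}\le e^{-\Delta/\alpha}\le\alpha/p.$$

If $U>\max(\gamma,8\Delta)$, an alarm requires $|\hat p-p|\ge U/8$. Its probability is at most $2\{\gamma/(eU)\}^2$, whose integral over $U>\gamma$ is at most $\gamma$. This proves the upper bound in (5).

On $(\gamma,\tau]$, the function $n$ is nonincreasing and at most $65U^{-2}\log(eU/\gamma)$. Its supremum is at most $65/\gamma^2$, and its integral is at most $130/\gamma$. This gives the expected cost. For the last claim, bound the first two subintervals meeting $(\gamma,\tau]$ by the supremum. Bound each later one by the average of $n$ over its predecessor. $\square$

*Selection step.* Run $M=\lceil d\tau/\gamma\rceil$ independent checks. Check $i$ uses a uniformly random class and draws $U$ uniformly from the $i$th subinterval. Evaluate all rules in $\mathcal H$ on the same draws. By Lemma 8, the cost is at most $390d/\gamma^2$.

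Let $\hat R(h)$ be the fraction of alarms for $h$. Its mean $R(h)$ is the class average of the alarm probabilities in Lemma 8. Every Bernoulli variable $I$ satisfies $\mathbb Ee^{-I}\le e^{-\mathbb EI/2}$. Hence $\mathbb Ee^{M\{R(h)/2-\hat R(h)\}}\le1$. Summing over $\mathcal H$ and using Jensen's inequality gives
$$\mathbb E\max_h\{R(h)/2-\hat R(h)\}\le d/M\le\gamma/\tau.$$
For any known function $S$, a minimizer $h_1$ of $S+2\hat R$ therefore satisfies
$$\mathbb E[S(h_1)+R(h_1)]\le\min_h\{S(h)+2R(h)\}+2\gamma/\tau.\tag{6}$$

*Repair step.* Given a rule, run a fresh one-sided check for every class, with range $\alpha$ and floor $\gamma_0$. Assign the $K$ subintervals to the classes by a uniform permutation, and draw $U$ uniformly within each. Replace a set by $\mathcal X$ when its check raises an alarm.

Each class has a marginally uniform $U$, so Lemma 8 proves validity. The cost is at most $130\{\gamma_0^{-2}+K/(\alpha\gamma_0)\}$. By (5), a coverage error $\Delta$ becomes at most $9\Delta+2\gamma_0$ in expectation.

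In parts (a) and (b), put $N_0=\alpha N/500$.

#### (a) Coverage accuracy

Set
$$\tau=\sqrt{K/N_0},\qquad\gamma=\sqrt{d/N_0},\qquad\gamma_0=N_0^{-1/2}+K/N_0.$$
If $\gamma_0>\alpha$, returning $\mathcal X$ for every class satisfies both claims. Otherwise $\tau\le1$, and we select, screen, and repair.

*Selection.* Put $\Phi(h)=K^{-1}\sum_c\min\{|p_c(h)-\alpha|,\tau\}$. If $\gamma\le\tau$, use two-sided checks and $S=0$. Equations (5) and (6) give
$$\mathbb E\Phi(h_1)\le32\min_h\Phi(h)+12\gamma.\tag{7}$$
If $\gamma>\tau$, any $h_1\in\mathcal H$ satisfies (7).

*Screening.* Condition on $h_1$. Write $\Delta_c=|p_c(h_1)-\alpha|$, $\Phi=\Phi(h_1)$, and $n_0=\lceil8/\tau^2\rceil$. Initially every class is active. Round $k=1,2,\ldots$ proceeds as follows.

1. Take $kn_0$ fresh draws from each active class, and flag the class if $|\hat p-\alpha|>2\tau$.
2. If at least half of the active classes are flagged, recalibrate all active classes and stop. Each uses the order statistic of rank $\lceil n_0(1-\alpha)\rceil$ from $n_0$ further draws.
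3. Otherwise deactivate the unflagged classes, which keep their thresholds. Stop if no class remains active.

The active set at least halves between rounds. The cost is at most
$$Kn_0\Big(1+\sum_{k\ge1}k2^{1-k}\Big)=5Kn_0\le45N_0.$$

*Recalibrated classes.* The coverage of a recalibrated class has a Beta law. Its mean is within $1/(n_0+1)$ of $1-\alpha$, and its standard deviation is at most $1/(2\sqrt{n_0})$. Its expected error is therefore at most $\tau$.

Call a class quiet if $\Delta_c\le\tau$. At most $K\Phi/\tau$ classes are not quiet. A quiet class is flagged in round $k$ with probability at most $2e^{-16k}$.

Suppose round $k$ has $a$ active classes and recalibrates them. Then either $a\le4K\Phi/\tau$, or at least $a/4$ quiet classes were flagged. Given the active set, the latter event has probability at most $2^a(2e^{-16k})^{a/4}\le e^{-3ka}$. The expected number of recalibrated classes is thus at most
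$$4K\Phi/\tau+\sum_{k\ge1}\max_{a\ge1}ae^{-3ka}\le4K\Phi/\tau+1.$$

*Unchanged classes.* If $\Delta_c>4\tau$, the class is ever deactivated with probability at most
$$\sum_{k\ge1}e^{-4k\Delta_c^2/\tau^2}\le\frac{\tau^2}{4\Delta_c^2}\le\frac\tau{\Delta_c}.$$
Thus, whatever the value of $\Delta_c$, keeping the old threshold contributes at most $4\min(\Delta_c,\tau)$ to the expected error of class $c$.

*Conclusion.* After screening, the gap is at most $8\Phi+\tau/K$, and each class has expected error at most $5\tau$. Apply the repair step, use (7), and note that $\tau/K\le\gamma$. Both claimed bounds follow. The total cost is at most $(565+130/\alpha)N_0\le N$. $\square$

#### (b) Expected set size

Set $\tau=\alpha$ and $\gamma=\gamma_0=\sqrt{d/N_0}+K/N_0$. If $\gamma>\alpha$, return $\mathcal X$ for every class, with size $K\le K\gamma/\alpha$.

Otherwise select with one-sided checks and $S(h)=\operatorname{size}(h)/K$, and then repair. All counts are independent of the observations and total at most $N$. Given $h_1$, repair adds at most $KR(h_1)$ to the expected size. By (5) and (6), every $h\in\mathcal H$ satisfies
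$$\mathbb E\operatorname{size}(\hat h)\le\operatorname{size}(h)+\frac{16}\alpha\sum_c(p_c(h)-\alpha)_++\frac{6K\gamma}\alpha.\qquad\square$$

#### (c) Minimax lower bounds

It suffices to prove each term separately. As in Han et al. (2026), we pair the classes to keep $Q$ unchanged. All classes have probability $1/K$. The two classes of a pair have densities $1\pm\theta w$ with respect to $Q$, where $\int w\,dQ=0$ and $|w|\le1$. Any remaining class has density $1$.

*The term $K/N$.* For the gap, take $Q$ uniform on $[0,1]$, $s(x,c)=x$, and $\theta=0$. This law is $1/2$-overlapping, so (1) applies.

For size, take $\theta=1-2\alpha$, and let $w$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere. Paired classes are $\alpha$-overlapping. They satisfy all conditions of Corollary 5 with $\lambda_c=1$ and $L$ depending only on $\alpha$. In both cases, $\mathcal H$ contains only the oracle rule.

*Information bound for the remaining terms.* The laws below are indexed by $a\in\{-1,1\}^b$. Flipping $a_i$ reverses the perturbation on a set $\Gamma_i$ of labeled pairs, and these sets are disjoint. For $\theta\le1/2$, every query satisfies
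$$\operatorname{KL}(\nu\|\nu')\le\chi^2(\nu\|\nu')=\int_{\Gamma_i}\frac{4\theta^2w^2}{1-\theta^2w^2}\,d\nu\le6\theta^2\nu(\Gamma_i).$$
Let $\overline{\rm TV}$ be the total variation distance between neighboring transcript laws, averaged over $a$ and $i$. The chain rule, Pinsker's inequality, and concavity give
$$\overline{\rm TV}\le\theta\sqrt{3N/b}.\tag{8}$$
In each construction, $\mathcal H$ consists of the $2^b$ oracle rules.

*Coverage gap.* Let $b=\min\{\lfloor d\rfloor,\lfloor K/2\rfloor\}$. Form $b$ equal blocks of pairs, as large as possible. Together they contain at least $K/3$ classes. Take $Q$ uniform on $[0,1]$ and $s(x,c)=x$. In block $i$, set $w=a_iu$, where $u(x)=\mathbf 1\{x>1-\alpha\}-\alpha$.

We may restrict thresholds to $q\in[0,1]$. Put $z=1-q-\alpha$ and $V=\int_q^1u$, so that $|V-\alpha(1-\alpha)|\le|z|$. The coverage errors under the two signs sum to
$$|z+\theta V|+|z-\theta V|=2\max(|z|,\theta|V|)\ge\theta\alpha(1-\alpha).$$
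The gap, averaged over $a$, is therefore at least $\theta\alpha(1-\alpha)(1-\overline{\rm TV})/6$. Taking $\theta=\sqrt{b/(12N)}$ in (8) proves the claim.

*Expected size.* Let $b=\lfloor d\rfloor$ and take $Q$ uniform on $\{1,\ldots,b\}\times\{-1,1\}\times[0,1]$. Every pair uses $w(i,z,t)=a_iz$. Set
$$\theta=\min\big\{1/2,\ 1-2\alpha,\ \alpha\sqrt{b/(3N)}\big\}.$$
For a paired class, an optimal rule excludes $Q$-mass $\alpha/(1-\theta)$ from the half where the density is $1-\theta$.

Let $E$ be the set that the audit excludes for this class. Validity gives
$$\mathbb E\,Q(E)\pm\theta\,\mathbb E\int_Ew\,dQ\le\alpha,$$
with the sign of that class. At each input $(i,z,t)$, pair $a$ with its $i$th neighbor. This shows that the average over $a$ of $\mathbb E\int_Ew\,dQ$ has absolute value at most $\overline{\rm TV}/2\le\alpha/2$.

The average excluded mass is thus at most $\alpha+\alpha\theta/2$. Each paired class contributes average excess size at least $\alpha\theta/2$. An unpaired class contributes a nonnegative amount. Summing over classes proves the claim. $\square$

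### A.4 Proofs of the corollaries

*Corollary 5.* Take $A_c^\star=\{\rho_c\le\lambda_c\}$. Every set satisfies $Q(A)\ge\int_A\rho_c\,dP_c$, with equality for $A_c^\star$. Therefore
$$Q(\hat A_c)-Q(A_c^\star)\ge\lambda_c\Big\{\alpha-p_c(\hat h)+\int_{\hat A_c\triangle A_c^\star}|\rho_c/\lambda_c-1|\,dP_c\Big\}.$$
The integral is at least $\sup_{t>0}t(D_c-Lt)=D_c^2/(4L)$. Under the additional condition, it is at least $D_c/L$. Validity gives $\mathbb E[\alpha-p_c(\hat h)]\ge0$.

Replacing $\hat A_c$ by $A_c^\star$ for $c\in J$ gives a randomized rule that covers every class under $P$. Its expected size is at least $\operatorname{OPT}(P)$. Summing over $J$ and applying (1) or (2) completes the proof. $\square$

*Corollary 6.* Use one-sided spot checks with range $\alpha$, floor $\varepsilon$, and one common $U$. If $U>\varepsilon$, read the stream until each class has $n(U)$ examples, and use the first $n(U)$ of each class. These are independent draws from $P_c$, so Lemma 8 gives validity and the gap bound.

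Given $U$, a Chernoff bound shows that the stream length exceeds an integer $t\ge2n(U)/\pi_{\min}$ with probability at most $Ke^{-t\pi_{\min}/8}$. Its conditional mean is thus $O(\{n(U)+\log K\}/\pi_{\min})$. Averaging over $U$ with Lemma 8 gives the stated cost. $\square$
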